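# The Width at Which a Deep ReLU Network Inherits Its Neural Tangent Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

If the Neural Tangent Kernel separates $n$ points with margin $\gamma$, then gradient descent from a coupled initialization fits them with a two-layer ReLU network of width $O(\gamma^{-2}\log n)$ [Munteanu, Omlor, Song and Woodruff, ICML 2022]. That work asked whether $L$ layers cost only a factor $\mathrm{poly}(L)$. Known convergence bounds for deep networks need width roughly $L^{16}\gamma^{-8}$, and they assume that the finite network already has the margin. Known concentration bounds guarantee this assumption only at width roughly $L\gamma^{-4}$.

We prove that at width $O(L\gamma^{-2}\log(nL))$ a random network has the margin of its infinite-width kernel up to a constant factor, for all data and in every dimension. Gradient descent from a scaled coupled initialization converges at the same width. We also prove that width $\Omega(L\gamma^{-2}\log n)$ is needed in the worst case to retain any constant fraction of the margin, once $n$ exceeds a fixed polynomial in the width. This determines the joint dependence on depth, margin and sample size.

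## 1 Introduction

Much of the theory of training neural networks passes through the Neural Tangent Kernel (NTK) [JGH18], which describes the gradients of an infinitely wide network at initialization. Its relevance depends on how wide a finite network must be to classify as well as the kernel does.

For one hidden layer this is well studied. Suppose the NTK separates $n$ labeled points with margin $\gamma$. Ji and Telgarsky [JT20] showed that gradient descent succeeds at width $\tilde O(\gamma^{-8})$. Munteanu, Omlor, Song and Woodruff [MOSW22] reduced this to $O(\gamma^{-2}\log n)$. They initialize the neurons in cancelling pairs and scale them up, so that no activation changes during training. The width then has only one task: the gradients at initialization must retain the margin. With one hidden layer this follows from Hoeffding's inequality, since the neurons are independent. Their paper ends by asking for an extension to depth $L$ at a cost of $\mathrm{poly}(L)$ in the width.

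In a deep network the neurons are dependent. Each layer receives a randomly distorted copy of the data, and the kernel of the remaining layers is not even Lipschitz. The available substitute for Hoeffding's inequality bounds each entry of the kernel matrix up to $\tilde O(\sqrt{L/m})$ at width $m$ [BGW21]. The squared margin is a quadratic form of size $\gamma^2$, so this route needs $m\approx L\gamma^{-4}$.

We show that the margin itself is accurate to $\tilde O(\sqrt{L/m})$, which is much stronger than the same accuracy for its square. This answers the question of [MOSW22] with a factor $L$. We then construct data on which the three factors $L$, $\gamma^{-2}$ and $\log n$ are needed simultaneously. Table 1 compares the bounds.

### 1.1 Related Work

**Convergence of deep networks under a margin assumption.** Chen, Cao, Zou and Gu [CCZG21] obtain convergence at width $\tilde O(L^{22}\gamma^{-8})$. Li, Lei, Guo and Ying [LLGY25] improve this to $\tilde O(L^{16}\gamma^{-8})$. In both works, $\gamma$ is the margin of the random finite-width gradients, in their own normalization. We assume only a margin for the deterministic limiting kernel. Their results hold at the standard initialization scale, whereas our convergence theorem, like that of [MOSW22], uses a larger scale.

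**Concentration of the deep NTK.** Entrywise bounds appear in [ADH+19, BGW21, TG25], and [HN20] shows that the fluctuations on the diagonal are governed by $L/m$. The closest work to our upper bound is that of Buchanan, Gilboa and Wright [BGW21]. From it we take the use of martingales over layers and the observation that small angles have small fluctuations. Our main new ingredient is a variance bound for linear combinations of entries in terms of their kernel norm. Our margin theorem is an analogue for deep networks of margin preservation under linear random projections [BBV06].

**Initialization and kernel expansions.** Cancelling initializations were used in [COB19, Dan20, ZXLM20], and [COB19] explains why large scales linearize training. The fine structure of the deep NTK at fixed depth was studied in [BB21, CX21]. We follow [CX21] in using singularity analysis, but need estimates that are uniform in the depth.

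**Roadmap.** Section 2 defines the model and Section 3 states the results. Section 4 explains the ideas and Section 5 discusses limitations. Appendices A–D prove the upper bound, Appendix E treats gradient descent, and Appendix F proves the lower bound.

## 2 Problem Formulation and Initialization Scheme

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{-1,1\}$. With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=0$, a network with $L$ hidden layers of width $m$ is

$$h_0(x)=x,\qquad h_l(x)=\sqrt{2/m}\;\sigma(W_lh_{l-1}(x)),\qquad f(W,x)=L^{-1/2}\langle a,h_L(x)\rangle .$$

All of $W=(W_1,\dots,W_L)$ is trained, and $a$ is fixed. In a *standard network*, the entries of $W$ are independent $\mathcal N(0,1)$ variables and $a$ consists of independent uniform signs. Its empirical kernel is $\hat K_{ij}=\langle\nabla_Wf(W,x_i),\nabla_Wf(W,x_j)\rangle$.

**Definition 2.1 (Coupled initialization at scale $\beta$).** Draw a standard network $(V,a')$ of width $m$. Initialize a fully connected network of width $2m$ by

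$$W_1=\beta^{1/L}\begin{pmatrix}V_1\\V_1\end{pmatrix},\qquad W_l=\beta^{1/L}\sqrt2\begin{pmatrix}V_l&0\\0&V_l\end{pmatrix}\quad(l\ge2),\qquad a=\begin{pmatrix}a'\\-a'\end{pmatrix}.$$

For $L=1$ this is the scheme of [MOSW22]. At $\beta=1$, a forward vector $h$ of the standard network becomes $(h,h)/\sqrt2$, and a backpropagated vector $b$ becomes $(b,-b)/\sqrt2$. Hence the coupled network has output zero and empirical kernel exactly $\hat K$.

### 2.1 Kernel, Margin and Loss

Define

$$\kappa_0(\rho)=1-\frac{\arccos\rho}{\pi},\qquad \kappa(\rho)=\rho\kappa_0(\rho)+\frac{\sqrt{1-\rho^2}}{\pi}.$$

Both have nonnegative Taylor coefficients summing to one, and $\kappa'=\kappa_0$. Let $\rho_j$ be the $j$-th iterate of $\kappa$ at $\rho_0=\rho$, and put $\lambda_j=\kappa_0(\rho_j)$. Set

$$\Pi_r=\lambda_0\cdots\lambda_{r-1},\qquad \Xi_r^s=\sum_{0\le k<\min(s,r)}\rho_k\lambda_k\cdots\lambda_{r-1},\qquad \Xi_r=\Xi_r^r .$$

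The infinite-width NTK is $K_{ij}=\Xi_L(\langle x_i,x_j\rangle)/L$. It has unit diagonal.

For the Gram matrix $H$ of vectors $\phi_i$, write $\|\alpha\|_H=(\alpha^\top H\alpha)^{1/2}$. The margin of $H$ is

$$\gamma(H)=\max_{\|U\|\le1}\min_i y_i\langle U,\phi_i\rangle=\min\{\|\alpha\|_H:\ \|\alpha\|_1=1,\ y_i\alpha_i\ge0\text{ for all }i\}.$$

We write $\gamma=\gamma(K)$. For $L=1$, this is at least the margin used in [JT20, MOSW22], where the separator must also be bounded pointwise. The training loss is $\mathcal L(W)=\frac1n\sum_i\ell(y_if(W,x_i))$, with $\ell(z)=\ln(1+e^{-z})$.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Our Results

| Reference | Width | Depth | Margin assumed for | Conclusion |
|---|---|---|---|---|
| [MOSW22] | $O(\gamma^{-2}\log n)$ | $1$ | limit kernel | convergence, large scale |
| [CCZG21] | $\tilde O(L^{22}\gamma^{-8})$ | $L$ | finite network | convergence, standard scale |
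| [LLGY25] | $\tilde O(L^{16}\gamma^{-8})$ | $L$ | finite network | convergence, standard scale |
| via [BGW21] | $\tilde O(L\gamma^{-4})$ | $L$ | limit kernel | margin retained |
| Theorems 3.1, 3.2 | $O(L\gamma^{-2}\log(nL))$ | $L$ | limit kernel | margin retained; convergence, large scale |
| Theorem 3.3 | $\Omega(L\gamma^{-2}\log n)$ | $L$ | limit kernel | needed to retain the margin |

*Table 1. Width bounds under a margin assumption.*

Our first result holds for every data set.

**Theorem 3.1.** Let $\epsilon,\delta\in(0,1/2]$ and $m\ge CL\epsilon^{-2}\log(2nL/\delta)$. With probability at least $1-\delta$,

$$|\gamma(\hat K)-\gamma(K)|\le3\epsilon .$$

In particular, width $CL\gamma^{-2}\log(2nL/\delta)$ gives $\gamma(\hat K)\ge\gamma/2$.

The proof also allows Gaussian output weights. Up to normalization, it therefore verifies the finite-width separability assumption of [CCZG21]. With the coupled initialization, no further width is needed for training.

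**Theorem 3.2 (informal version of Theorem E.1).** At width $O(L\gamma^{-2}\log(nL))$, gradient descent from a coupled initialization with polynomially large $\beta$ reaches loss $\tau$ within $O(\gamma^{-2}\tau^{-1}\log^2(1/\tau))$ steps.

The width in Theorem 3.1 is optimal, even if only a small fraction of the margin is to be kept.

**Theorem 3.3.** For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Let $L,m\ge2$, $n\ge m^{C_\eta}$ and $m\ge L\log n$. Then there are $n$ labeled unit vectors whose NTK margin $\gamma$ satisfies

$$c_\eta L\gamma^{-2}\log n\le m\le C_\eta L\gamma^{-2}\log n,$$

and for which $\gamma(\hat K)\le\eta\gamma$ with probability at least $1/2$.

All three theorems rest on one inequality. Let $\nu_i=\|h_{L-1}(x_i)\|$ and $\bar K_{ij}=\hat K_{ij}/(\nu_i\nu_j)$.

**Theorem 3.4 (informal version of Theorem D.1).** Fix $\alpha\in\mathbb R^n$. At the width of Theorem 3.1, with probability at least $1-\delta$, all $\nu_i$ are within $\epsilon$ of $1$ and

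$$\|(\bar K-K)\alpha\|_\infty\le\epsilon\|\alpha\|_K+\epsilon^2\|\alpha\|_1 .$$

Entrywise concentration gives only $\epsilon\|\alpha\|_1$. For the maximum-margin classifier, $\|\alpha\|_1=1$ while $\|\alpha\|_K=\gamma$.

## 4 Technical Overview

### 4.1 Upper Bound

Let $K_l$ be the kernel of a hybrid network whose first $l$ layers are finite and whose other layers are infinite. The increment $K_{l+1}-K_l$ is an average of $m$ independent centered matrices $B(w)$, one per neuron, plus a remainder. The remainders sum to $\tilde O(L/m)$ in each entry, which we can afford when $m\approx L\gamma^{-2}$. The main task is to prove

$$\mathbb E\,(B(w)\alpha)_i^2\le C\|\alpha\|_{K_l}^2+C(L/m)\|\alpha\|_1^2 .$$

By duality, this asks that the effect of one neuron on the kernel, tested against any function of $w$, have bounded norm in the reproducing kernel Hilbert space (RKHS) of the remaining layers.

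That effect is a product of two factors. One is the derivative of the deep kernel, which blows up at the test point. The other is the change in angle caused by the neuron, which vanishes there to second order. Appendix C shows that the zero cancels the singularity in RKHS norm, uniformly in depth and dimension. It uses the coefficient estimates of Appendix B. A Gaussian integration by parts then turns the variance bound into an exponential moment bound without losing a logarithm.

### 4.2 Lower Bound

We place the points at angle about $1/L$ from a common pole, in nearly orthogonal directions. The label appears as a signal of relative size $\mu\approx\gamma$ in one coordinate.

On such a cluster the first $\tau L$ layers act almost linearly, for a small constant $\tau$. Their product has effective rank $O(m/L)$, so the later layers see the signal in only that many dimensions. There the noise of a negative point imitates a positive signal with probability $\exp(-O(\mu^2m/L))$. If $m\le cL\mu^{-2}\log n$, many negative points do so. The early layers can still tell these points from positive ones, but they carry only a fraction $\tau$ of the kernel.

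## 5 Discussion

For polynomially large samples, the worst-case width at which a deep ReLU network retains its NTK margin is $\Theta(L\gamma^{-2}\log n)$. Two limitations remain. First, Theorem 3.2 uses a large initialization scale, and we make no claim about convergence at this width under the standard scale. Second, Theorem 3.3 concerns the margin of the gradients at initialization. It does not exclude separation with a much smaller margin, or successful training outside the kernel regime. It would also be interesting to know whether residual connections remove the factor $L$, since the lower bound comes from the loss of rank in long matrix products.

# Appendix

## A Probability and Analysis Tools

**Lemma A.1 (Bernstein and Hanson–Wright; see [Ver18]).** Each statement holds with probability at least $1-2e^{-t}$.

1. All partial sums of $k$ martingale differences with conditional $\psi_1$-norms at most $1$ are at most $C(\sqrt{kt}+t)$ in absolute value.
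2. If $a$ has independent uniform signs or standard Gaussian entries, then $|a^\top Ta-\operatorname{tr}T|\le C(\|T\|_F\sqrt t+\|T\|t)$.

For a small constant $\delta_0>0$, fixed in Lemma B.1, let

$$\Delta=\{\rho\in\mathbb C\setminus\{\pm1\}:\ |\rho|<1+\delta_0,\ |\arg(1\pm\rho)|<2\pi/3\}.$$

**Lemma A.2 (Transfer).** Let $F$ be analytic on $\Delta$ with $|F(\rho)|\le A|1-\rho|^{p}$, for a fixed $p\le1$. If $p>0$, assume also that $|F(\rho)-F(-1)|\le A|1+\rho|$ in a fixed neighborhood of $-1$. Then $|[\rho^k]F|\le CA(k+1)^{-1-p}$.

*Proof.* The transfer theorem [FS09, Theorems VI.3 and VI.5] gives this conclusion when $|F|\le A|1-\rho^2|^p$ on $\Delta$. Its constant comes from a contour integral and depends only on $p$ and $\Delta$. Apply it to $F$ if $p\le0$, and to $F-F(-1)(1-\rho)/2$ otherwise. ∎

If $F$ has nonnegative Taylor coefficients, expanding $F(1)$ around $x\in[0,1)$ gives

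$$(1-x)F'(x)\le F(1),\qquad (1-x)^2F''(x)\le2F(1).\tag{1}$$

**Lemma A.3.** Let $w$ be standard Gaussian, let $S\succeq0$ have trace $2$, and put $Z=w^\top Sw$. Let $X(w)$ be locally Lipschitz with polynomially bounded gradient. Suppose that $|X|\le A(1+Z)$ and $|\langle Sw,\nabla X\rangle|\le AZ$ almost everywhere. Then

$$\mathbb E[X^2e^{|X|/(32A)}]\le C\,\mathbb EX^2 .$$

*Proof.* Scale so that $A=1$. Let $\phi(x)=(e^{(x-6)/16}-1)_+$ and $F=\phi(|X|)/(1+Z)$. Since $\mathbb Ee^{Z/8}<\infty$, Gaussian integration by parts gives $\mathbb E[(Z-2)F]=\mathbb E\langle Sw,\nabla F\rangle$.

We have $Z>5$ wherever $F\ne0$, so the left side is at least $\frac12\mathbb E\phi(|X|)$. Since $\langle Sw,\nabla Z\rangle\ge0$, the right side is at most

$$\mathbb E\phi'(|X|)=\tfrac1{16}\big(\mathbb E\phi(|X|)+\Pr[|X|>6]\big).$$

Thus $\mathbb E\phi(|X|)\le\Pr[|X|>6]\le\mathbb EX^2$. Finally, $x^2e^{x/32}\le C(x^2+\phi(x))$ for $x\ge0$. ∎

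## B Coefficients of the Deep Kernel

The definitions give $\Pi_r=\rho_r'$ and

$$\Pi_{r+1}=\kappa_0\cdot(\Pi_r\circ\kappa),\qquad \Xi_{r+1}^s=\mathbf 1[s\ge1]\,\rho\,\Pi_{r+1}+\Xi_r^{s-1}\circ\kappa .\tag{2}$$

Put $t=|1-\rho|^{1/2}$ and $t_j=t/(1+jt)$.

**Lemma B.1.** If $\delta_0$ is small, then all $\rho_j$ and $\lambda_j$ are analytic on $\Delta$, and there

$$|1-\rho_j|\asymp t_j^2,\qquad |1+\rho_{j+1}|\ge c,\qquad |\lambda_k\cdots\lambda_{r-1}|\le C(t_r/t_k)^3 .$$

At $\rho=0$ the last bound is also a lower bound, up to a constant.

*Proof.* We have $\kappa(\cos\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$. This equals $\cos\varphi(\theta)$ for a function $\varphi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$ that is analytic near zero. Consequently,

$$1/\varphi(\theta)=1/\theta+1/(3\pi)+O(|\theta|).$$

For large $R$, the region $\{|\arg\theta|<2\pi/5,\ \operatorname{Re}(1/\theta)>R\}$ is therefore invariant under $\varphi$. Its orbits satisfy $|\theta_j|\asymp|\theta|/(1+j|\theta|)$, and $\theta_j$ is the principal value of $\arccos\rho_j$. Moreover,

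$$\lambda_j=1-\theta_j/\pi=(\theta_{j+1}/\theta_j)^3\,(1+O(|\theta_j|^2)).$$

The errors are summable, so the product telescopes up to a constant factor. This proves the claims for all $\rho\in\Delta$ within some fixed distance $\delta_1$ of $1$.

On the closed unit disc, $|\kappa(\rho)|<1$ unless $\rho=1$, because the first two coefficients of $\kappa$ are positive. By continuity, for small $\delta_0$ the rest of $\Delta$ is mapped into a compact subset of the open disc. On the disc, $|1-\rho_j|\le2(1-\rho_j(0))$, which tends to zero because $\kappa(x)>x$ on $[0,1)$. So the orbit comes within $\delta_1$ of $1$ after boundedly many steps, during which it stays in a compact subset of the open disc. The first paragraph then applies with $t\asymp1$. For $\rho=0$, the initial factors $\lambda_j$ are at least $1/2$. ∎

Write $F\sqsubseteq G$ if $|[\rho^k]F|\le[\rho^k]G$ for all $k$. For $r\ge1$ and $b\in\{1,3\}$, define

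$$\Lambda=\sum_{k\ge0}\frac{\rho^k}{(k+1)^{3/2}},\qquad \Omega_{r,b}=\sum_{k\ge0}\omega_k\rho^k,\qquad \omega_k=\frac1{k+1}\min\Big\{\Big(\frac{\sqrt{k+1}}r\Big)^{b},\ \frac r{\sqrt{k+1}}\Big\}.$$

**Lemma B.2.** For $r\ge1$ and every $s$, the following hold.

(a) $\Omega_{r,b}(1)\le C$ and $\Omega_{r,b}\Lambda\sqsubseteq C\Omega_{r,b}$.

(b) Let $(M,b)$ be $(\Pi_r'\circ\kappa,\,3)$ or $(r^{-1}(\Xi_r^s)'\circ\kappa,\,1)$, and put $\tilde M=(1-\rho)M$. Then

$$|\tilde M|\le \frac{Crt}{(1+rt)^{b+1}}\ \text{ on }\Delta,\qquad \tilde M\sqsubseteq C\Omega_{r,b},\qquad |[\rho^k]M|\le C(k+1)\omega_k .$$

(c) $\Pi_r\circ\kappa\sqsubseteq C\Omega_{r,3}$, $\ \Omega_{r,3}\sqsubseteq C\Pi_{r+1}$, and $r\Omega_{r,1}\sqsubseteq C\Xi_{r+1}$.

*Proof.* (a) We have $\sum_{i\le k}\omega_i\le C\min\{1,(\sqrt{k+1}/r)^b\}$. In the sum $\sum_{i\le k}\omega_i(k-i+1)^{-3/2}$, use this for $i<k/2$, and use $\omega_i\le C\omega_k$ for $i\ge k/2$.

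(b) Evaluating at $\kappa(\rho)$ shifts all indices by one, and $t_{j+1}\asymp t_j$. Since $\lambda_j'=\Pi_j/(\pi\sqrt{1-\rho_j^2})$, Lemma B.1 gives $|\lambda_j'\circ\kappa|\le Ct_j^2/t^3$. Also,

$$\sum_{j=k}^{r-1}t_j^2\le C(t_k-t_r)\le Crt_kt_r .$$

Omitting one factor from $\lambda_k\cdots\lambda_{r-1}$ leaves the bound $C(t_r/t_k)^3$ valid. Hence

$$t^2\,|(\lambda_k\cdots\lambda_{r-1})'\circ\kappa|\le Crt\,\frac{(1+kt)^2}{(1+rt)^4}.$$

Differentiating the factor $\rho_k$ in $\Xi_r^s$ contributes $Ct^2(t_r/t)^3$, which obeys the same bound. Taking $k=0$, or summing over $k$, proves the first claim.

The functions $\Pi_r$ and $\Xi_r^s/r$ are bounded by $1$ on the unit disc, and $\kappa(\rho)=O(|1+\rho|)$. So the condition at $-1$ in Lemma A.2 holds. Applying that lemma to the two bounds $Crt$ and $C(rt)^{-b}$ proves the second claim.

The coefficients of $\tilde M$ sum to $\tilde M(1)=0$, so

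$$[\rho^k]M=\sum_{i\le k}[\rho^i]\tilde M=-\sum_{i>k}[\rho^i]\tilde M .$$

The first sum proves the third claim for $k<r^2$, and the second proves it for $k\ge r^2$.

(c) Let $F$ be $\Pi_r$ or $\Xi_r/r$. On $\Delta$,

$$F(\kappa(\rho))=1-A\sqrt{1-\rho}+O(r^2t^2)\qquad\text{with }A\asymp r .$$

For $rt\le c$, this follows from $\theta_j=\sqrt{2(1-\rho)}+O(rt^2)$ for $j\le r$. For $rt>c$, it follows from boundedness. Applying Lemma A.2 to the error term gives, for a constant $C_0$,

$$[\rho^k](F\circ\kappa)\asymp rk^{-3/2}\qquad(k\ge C_0r^2).$$

By (2) and $\kappa_0(0)=1/2$, this proves all three claims for such $k$.

Now let $k<C_0r^2$. The first claim follows from $|\Pi_r\circ\kappa|\le C(rt)^{-3}$ and Lemma A.2.

For the second, let $j=\max\{1,\lfloor\sqrt{k/C_0}\rfloor\}$. Then $[\rho^k]\Pi_{j+1}\ge c/(k+1)$. For $k\ge C_0$ we have just shown this, and for $k<C_0$ it holds because all coefficients of $\lambda_1$ are positive. Multiplying by $\lambda_{j+1}(0)\cdots\lambda_r(0)\ge c(j/r)^3$ proves the claim.

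For the third, we need $[\rho^k]\Xi_{r+1}\ge c(k+1)^{-1/2}$. If $k=0$ or $r=1$, the summand $\rho_r\lambda_r$ suffices. Otherwise, for $\max\{2,r/2\}\le j\le r$, the second claim gives

$$[\rho^k]\lambda_j\ \ge\ \kappa_0'(\rho_j(0))\,[\rho^k]\rho_j\ \ge\ \frac{cr}k\,[\rho^{k-1}]\Pi_j\ \ge\ cr^{-2}k^{-1/2}.$$

There are at least $cr^2$ pairs $(i,j)$ with such a $j$ and $r/2\le i\le j$. For each, the other factors of $\rho_i\lambda_i\cdots\lambda_r$ have product at least $c$ at zero. Summing these contributions finishes the proof. ∎

## C The Effect of One Neuron in the RKHS

For a series $S=\sum_kS_k\rho^k$ with positive summable coefficients, let $\mathcal H(S)$ be the RKHS of $S(\langle v,v'\rangle)$ on the unit sphere of $\mathbb R^D$, where $D\ge2$ is arbitrary. We use two standard facts [Aro50]:

- $\|gh\|_{\mathcal H(SS')}\le\|g\|_{\mathcal H(S)}\|h\|_{\mathcal H(S')}$.
- If $S\sqsubseteq CS'$, then $\|g\|^2_{\mathcal H(S')}\le C\|g\|^2_{\mathcal H(S)}$.

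For $\Omega=\Omega_{r,b}$, Lemma B.2(a) therefore gives

$$\|gh\|_{\mathcal H(\Omega)}\le C\|g\|_{\mathcal H(\Omega)}\|h\|_{\mathcal H(\Lambda)} .\tag{3}$$

Fix a unit vector $u$ and write $v=\rho u+v_\perp$ with $v_\perp\perp u$. We say that $g$ has *coefficients* $g_{p,k}$, which are tensors of order $p$, if

$$g(v)=\sum_{k\ge p\ge0}\binom kp^{1/2}\rho^{k-p}\langle g_{p,k},v_\perp^{\otimes p}\rangle .$$

The binomial expansion of $\langle v,v'\rangle^k$ provides a feature map, which shows that

$$\|g\|_{\mathcal H(S)}^2\le\sum_{p,k}\|g_{p,k}\|^2/S_k .\tag{4}$$

In particular, a function $F(\rho)$ with $F\sqsubseteq S$ has squared norm at most $S(1)$.

Let $w$ be standard Gaussian, and put $z=\langle w,u\rangle$, $z'=\langle w,v\rangle$ and

$$\mathsf q=(1-\kappa(\rho))\big(\sigma(z)^2+\sigma(z')^2\big)-(\sigma(z)-\sigma(z'))^2 .$$

Since $\kappa(\rho)=2\,\mathbb E\sigma(z)\sigma(z')$, we have $\mathbb E\mathsf q=0$. Products with $\mathsf q$ are defined to be zero when $v=u$.

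**Lemma C.1.** Suppose $\mathbb E\chi(w)^2\le1$.

(a) The function $v\mapsto\mathbb E[\chi\sigma(z')^2]$ has $\mathcal H(\Lambda)$-norm at most $C$.

(b) For $(M,b)$ as in Lemma B.2(b), the function $v\mapsto M(\rho)\,\mathbb E[\chi\mathsf q]$ has $\mathcal H(\Omega_{r,b})$-norm at most $C$.

*Proof.* **Step 1: Hermite expansions.** Let $\mathsf h_k$ be the orthonormal Hermite polynomials. The Hermite coefficients of $\sigma$ satisfy

$$|\hat\sigma_k|\le C(k+1)^{-5/4},\qquad \sqrt{k(k-1)}\,\hat\sigma_k=-(k-3)\hat\sigma_{k-2}\quad(k\ge2).$$

Those of $\sigma^2$ equal $2\hat\sigma_{k-1}/\sqrt k$ for $k\ge1$, and so are $O((k+1)^{-7/4})$.

Let $\mathsf H_p(w_\perp)$ be the normalized Hermite tensor of order $p$ on $u^\perp$. The addition formula reads

$$\mathsf h_k(z')=\sum_{p\le k}\binom kp^{1/2}\rho^{k-p}\,\mathsf h_{k-p}(z)\,\langle\mathsf H_p(w_\perp),v_\perp^{\otimes p}\rangle .$$

Put $\chi_{p,j}=\mathbb E[\chi\,\mathsf h_j(z)\mathsf H_p(w_\perp)]$, so that $\sum_{p,j}\|\chi_{p,j}\|^2\le1$. The coefficients of $\mathbb E[\chi\sigma(z')^2]$ then have norm at most $C(k+1)^{-7/4}\|\chi_{p,k-p}\|$. This proves (a).

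The coefficients of $(1-\kappa)/(1-\rho)$ are tail sums of $2\hat\sigma_k^2$, so this series is $\sqsubseteq C\Lambda$. Now write $M\cdot(1-\kappa)=\tilde M\cdot\frac{1-\kappa}{1-\rho}$. Part (a), (3) and Lemma B.2(b) bound the contribution of the first term of $\mathsf q$. It remains to bound $MQ$, where

$$Q(v)=\mathbb E[\chi\,(\sigma(z)-\sigma(z'))^2].$$

**Step 2: splitting $Q$.** We claim that $Q=(1-\rho^2)Q_1+Q_2$, where $\|Q_1\|_{\mathcal H(\Lambda)}\le C$ and the coefficients of $Q_2$ satisfy

$$\|g_{p,k}\|\le(p+1)(k+1)^{-7/4}\beta_{p,k},\qquad \sum_{p,k}\beta_{p,k}^2\le C.\tag{5}$$

The two squares in $Q$ satisfy (5) by Step 1. The cross term is $-2\,\mathbb E[\chi^+z\sigma(z')]$, with $\chi^+=\chi\mathbf 1[z>0]$. Because $z\mathsf h_j=\sqrt{j+1}\,\mathsf h_{j+1}+\sqrt j\,\mathsf h_{j-1}$, the function $\mathbb E[\chi^+z\sigma(z')]$ equals $R_1+R_2$, where $R_1$ and $R_2$ have the respective coefficients

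$$\hat\sigma_k\sqrt{k-p+1}\;\chi^+_{p,k-p+1}\qquad\text{and}\qquad\hat\sigma_k\sqrt{k-p}\;\chi^+_{p,k-p-1}.$$

By (4), $\|R_1\|_{\mathcal H(\Lambda)}\le C$. For $k\ge2$, the recurrence for $\hat\sigma_k$ shows that $\rho^2R_1+R_2$ has coefficients

$$\big[(k-p-1)-(k-3)\big]\;\hat\sigma_{k-2}\sqrt{\frac{k-p}{k(k-1)}}\;\chi^+_{p,k-p-1}.$$

The bracket equals $2-p$, so these satisfy (5). The coefficients with $k\le1$ are bounded. Since $R_1+R_2=(1-\rho^2)R_1+(\rho^2R_1+R_2)$, the claim holds with $Q_1=-2R_1$.

By (3), the function $M(1-\rho^2)Q_1=\tilde M(1+\rho)Q_1$ has bounded norm. We treat $MQ_2$ according to the order $p$. We may work with $|\rho|<1$, since all functions involved extend continuously to $v=\pm u$.

**Step 3: orders $p\ge2$.** The $(p,k)$ coefficient of $MQ_2$ is

$$\sum_{i=p}^k([\rho^{k-i}]M)\,\Big(\tbinom ip\big/\tbinom kp\Big)^{1/2}g_{p,i}.$$

The ratio of binomial coefficients is at most $(i/k)^p$. Bernoulli's inequality gives $(k/i)^{p/2}\ge1+p(k-i)/(2i)$, and hence

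$$(k-i+1)(p+1)(i/k)^{p/2}\le4(i+1).$$

By Lemma B.2(b) and (5), the coefficient has norm at most $C\sum_i\omega_{k-i}(i+1)^{-3/4}\beta_{p,i}$. By Cauchy–Schwarz and Lemma B.2(a), its squared norm is at most $C\omega_k\sum_i\omega_{k-i}\beta_{p,i}^2$. Dividing by $\omega_k$ and summing over $p$ and $k$ gives at most $C$, as (4) requires.

**Step 4: orders $p\in\{0,1\}$.** The order-$p$ part of $Q_2$ is $\langle Y(\rho),v_\perp^{\otimes p}\rangle$, where $Y=\sum_jY_j\rho^j$. By (5),

$$\sum_j(j+1)^{7/2-p}\|Y_j\|^2\le C .$$

In particular, $Y$ converges absolutely on $[-1,1]$.

We have $|Q|\le\|(z-z')^2\|_{L^2}\le C(1-\rho)$, and $Q_1$ is bounded, so $|Q_2|\le C(1-\rho)$. Apply this with $\chi$ replaced by its projection onto Hermite degree $p$ in $w_\perp$. That projection commutes with multiplication by $\mathbf 1[z>0]$, so it isolates the order-$p$ part. We obtain $\|Y(\rho)\|(1-\rho^2)^{p/2}\le C(1-\rho)$, and therefore $Y(1)=0$.

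Thus $Y=(1-\rho)\tilde Y$, with $\tilde Y_j=-\sum_{i>j}Y_i$. Cauchy–Schwarz gives $\|\tilde Y_j\|^2\le\frac C{j+1}\sum_{i>j}i^2\|Y_i\|^2$. Summing yields the Hardy inequality

$$\sum_j(j+1)^{3/2-p}\|\tilde Y_j\|^2\le C\sum_i i^{7/2-p}\|Y_i\|^2\le C .$$

So $\langle\tilde Y,v_\perp^{\otimes p}\rangle$ has bounded $\mathcal H(\Lambda)$-norm. Its product with $\tilde M$ is the order-$p$ part of $MQ_2$, and (3) completes the proof. ∎

## D Upper Bound on the Width

Let $\bar K^s$ be defined like $\bar K$, but with gradients taken only with respect to $W_1,\dots,W_s$. Let $K^s_{ij}=\Xi_L^s(\langle x_i,x_j\rangle)/L$. The case $s=L$ is the full kernel. Smaller $s$ is needed in Appendix F.

**Theorem D.1.** Fix $1\le s\le L$, $\alpha\in\mathbb R^n$ and $\epsilon,\delta\in(0,1/2]$. Suppose $m\ge CL\epsilon^{-2}\log(2nL/\delta)$. With probability at least $1-\delta$, we have $|\|h_l(x_i)\|-1|\le\epsilon$ for all $i,l$, and

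$$\|(\bar K^s-K^s)\alpha\|_\infty\le\epsilon\|\alpha\|_K+\epsilon^2\|\alpha\|_1 .$$

We may assume $d\ge2$. Put $\xi=\sqrt{\log(2nL/\delta)/m}$. By the choice of $C$, the quantity $\sqrt L\,\xi/\epsilon$ is as small a constant as we wish.

### D.1 Norms and Jacobians

For a given input, let $D_l$ be the diagonal indicator matrix of the active neurons in layer $l$, and let $A_l=\sqrt{2/m}\,D_lW_l$. The block argument in the next proof is from [ALS19].

**Lemma D.2.** With probability at least $1-\delta/4$, for all inputs $x_i$ and all $1\le k\le l\le L$,

$$|\|h_l\|-1|\le C\sqrt L\,\xi,\qquad\|A_l\cdots A_{k+1}\|\le C\sqrt L,\qquad\Big\|\frac{\partial h_l}{\partial W}\Big\|_F^2\le CL,\qquad\Big\|\frac{\partial h_l}{\partial W}\Big\|^2\le\frac{CL^2}m .$$

*Proof.* Condition on the earlier layers, with $h_{l-1}\ne0$, and fix a unit vector $v$. Then $Y=\|A_lv\|^2$ is an average of $m$ independent variables of bounded $\psi_1$-norm. Their mean is $1$, by the symmetry $w\mapsto-w$.

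Taking $v=h_{l-1}/\|h_{l-1}\|$ and using $\log Y=Y-1+O((Y-1)^2)$, Lemma A.1 gives the first bound. Using $Y\le e^{Y-1}$ in successive layers, it also gives

$$\Pr\big[\|A_l\cdots A_{k+1}v\|>2\big]\le2e^{-cm/L}$$

for each fixed unit vector $v$. If some hidden vector vanishes, the following factor is zero, which only helps.

Split the coordinates into $O(L)$ blocks of size at most $c'm/L$, with $c'$ small. A union bound over a $1/2$-net of the unit sphere of each block shows that the product has norm at most $4$ on every block. So its operator norm is at most $C\sqrt L$, and its squared Frobenius norm is at most $16m$. The total failure probability of this step is at most $CnL^3e^{-cm/L}$. The last two bounds follow from

$$\frac{\partial h_l}{\partial W}\Big(\frac{\partial h_l}{\partial W}\Big)^{\!\top}=\frac2m\sum_{k\le l}\|h_{k-1}\|^2\,(A_l\cdots A_{k+1})D_k(A_l\cdots A_{k+1})^\top .\qquad∎$$

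Call layer $l$ *good* if these bounds hold up to layer $l$. This depends only on $W_1,\dots,W_l$.

### D.2 Revealing One Layer

For $l<L$, define

$$u_i=\frac{h_l(x_i)}{\|h_l(x_i)\|},\qquad J_i=\frac1{\|h_l(x_i)\|}\frac{\partial h_l(x_i)}{\partial(W_1,\dots,W_s)},\qquad (G_l)_{ij}=\langle u_i,u_j\rangle,\qquad(P_l^s)_{ij}=\operatorname{tr}J_iJ_j^\top .$$

For $l=L$, normalize $J_i$ by $\nu_i$ instead. With functions applied entrywise and $\odot$ denoting the entrywise product, the hybrid kernel is

$$K_l^s=\frac1L\Big(P_l^s\odot\Pi_{L-l}(G_l)+\Xi_{L-l}^{s-l}(G_l)\Big),\qquad K_l=K_l^L .$$

Thus $K_0^s=K^s$ and $K_L^s=P_L^s/L$. At $l=L$ we also have $\bar K^s_{ij}=a^\top J_iJ_j^\top a/L$.

**Lemma D.3.** Condition on $W_1,\dots,W_l$, where $l<L$ is good. Let $w_1,\dots,w_m$ be the rows of $W_{l+1}$. There is a matrix-valued function $B(w)$ of Gaussian mean zero with the following properties.

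(a) With probability at least $1-\delta/(8L)$, every entry of $K_{l+1}^s-K_l^s-\frac1m\sum_kB(w_k)$ is $O\big(\xi^2+\frac L{m(L-l)}\big)$.

(b) If $\|\alpha\|_1=1$ and $|\lambda|\le c$, then for every $i$,

$$\mathbb Ee^{\lambda(B(w)\alpha)_i}\le\exp\big(C\lambda^2(\|\alpha\|_{K_l}^2+L/m)\big).$$

*Proof.* Put $r=L-l-1$, $\iota=\mathbf 1[l<s]$, $R=P_l^s+\iota G_l$ and $\Xi=\Xi_r^{s-l-1}$. For a pair $(i,j)$, abbreviate $\rho=\langle u_i,u_j\rangle$, $\kappa=\kappa(\rho)$ and $z_i=\langle w,u_i\rangle$. Note that $1-\kappa\asymp1-\rho$. Define

$$\mathsf n_i=2\sigma(z_i)^2,\qquad\mathsf d=(\sigma(z_i)-\sigma(z_j))^2,\qquad\mathsf p_{ij}=2\cdot\mathbf 1[z_i,z_j>0]\,(w^\top J_iJ_j^\top w+\iota\rho).$$

Then $\mathsf q=(1-\kappa)(\mathsf n_i+\mathsf n_j)/2-\mathsf d$ is the function from Appendix C. We set

$$LB_{ij}=(\mathsf p_{ij}-\mathbb E\mathsf p_{ij})\Pi_r(\kappa)+\kappa_0(\rho)R_{ij}\Big[\Pi_r'(\kappa)\mathsf q-\Pi_r(\kappa)\frac{\mathsf n_i+\mathsf n_j-2}2\Big]+\Xi'(\kappa)\mathsf q ,\tag{6}$$

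keeping only the first term when $r=0$.

**Part (a).** Let a bar denote the average over the $m$ rows. For $r\ge1$, the chain rule gives

$$(P_{l+1}^s)_{ij}=\frac{\bar{\mathsf p}_{ij}}{\sqrt{\bar{\mathsf n}_i\bar{\mathsf n}_j}},\qquad1-(G_{l+1})_{ij}=\frac{\bar{\mathsf d}-\frac12(\sqrt{\bar{\mathsf n}_i}-\sqrt{\bar{\mathsf n}_j})^2}{\sqrt{\bar{\mathsf n}_i\bar{\mathsf n}_j}} .$$

For $r=0$ we simply have $P_L^s=\bar{\mathsf p}$.

The variables $\mathsf n_i$, $\mathsf n_i-\mathsf n_j$, $\mathsf d$ and $\mathsf p_{ij}$ have $\psi_1$-norms at most $C$ times $1$, $\sqrt{1-\kappa}$, $1-\kappa$ and $L$, respectively. The first three have means $1$, $0$ and $1-\kappa$. With the stated probability, all their averages deviate from their means by at most $C\xi$ times these scales. Consequently $|\bar{\mathsf q}|\le C\xi(1-\kappa)$ and

$$(G_{l+1})_{ij}=\kappa+\bar{\mathsf q}+O(\xi^2(1-\kappa)).\tag{7}$$

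Both $\kappa$ and $(G_{l+1})_{ij}$ are nonnegative. So for $F\in\{\Pi_r,\Xi\}$, inequality (1) gives

$$F((G_{l+1})_{ij})=F(\kappa)+F'(\kappa)\bar{\mathsf q}+O(\xi^2F(1)),\qquad |F'(\kappa)\bar{\mathsf q}|\le C\xi F(1).$$

Next we compute $\mathbb E\mathsf p_{ij}$. Let $e_\pm$ be the unit vectors along $u_i\pm u_j$. Polar coordinates in their plane give

$$\mathbb E\big[\mathbf 1[z_i,z_j>0](ww^\top-I)\big]=\frac{\sqrt{1-\rho^2}}{2\pi}(e_+e_+^\top-e_-e_-^\top),$$

where the right side is zero if $\rho=\pm1$. Since layer $l$ is good,

$$\mathbb E\mathsf p_{ij}=\kappa_0(\rho)R_{ij}+O\big(\sqrt{1-\rho}\;L^2/m\big).\tag{8}$$

Multiply out these expansions in $LK_{l+1}^s$. Terms of second order are $O(L\xi^2)$. By Lemmas B.1 and B.2(b),

$$\sqrt{1-\rho}\,\big(\Pi_r(\kappa)+(1-\rho)\Pi_r'(\kappa)\big)\le\frac C{r+1}.$$

So replacing $\mathbb E\mathsf p_{ij}$ by $\kappa_0(\rho)R_{ij}$ wherever it occurs as a coefficient costs $O(L^2/(m(r+1)))$. The term of order zero is then $\kappa_0(\rho)R_{ij}\Pi_r(\kappa)+\Xi(\kappa)$, which equals $L(K_l^s)_{ij}$ by (2). The terms of first order are the average of (6). This proves (a).

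**Part (b).** By (2) and the Schur product theorem,

$$R\odot\Pi_{r+1}(G_l)\preceq LK_l,\qquad\Xi_{r+1}(G_l)\preceq LK_l .\tag{9}$$

Write $(B\alpha)_i=X_1+X_2$, where $X_1$ comes from the first term of (6). Both parts are centered. By $e^x\le1+x+x^2e^{|x|}$ and Cauchy–Schwarz, it suffices to prove

$$\mathbb E[X_k^2e^{c|X_k|}]\le C(\|\alpha\|_{K_l}^2+L/m)\qquad(k=1,2).\tag{10}$$

*The term $X_1$.* For every $w$, the matrix $H=\mathsf p\odot\Pi_r(\kappa(G_l))/L$ is positive semidefinite. We have $X_1=Y-\mathbb EY$, where $Y=(H\alpha)_i$.

Let $T=J_iJ_i^\top+\sum_j|\alpha_j|J_jJ_j^\top$. Then $|Y|$ and $H_{ii}$ are at most $C(1+w^\top Tw/L)$. Also $\operatorname{tr}T\le CL$ and $\|T\|\le CL^2/m$. By Lemma A.1, $w^\top Tw\le CL$ outside an event of probability $2e^{-m/L}$.

Outside this event, $|Y|\le C$ and $Y^2\le H_{ii}\,\alpha^\top H\alpha\le C\alpha^\top H\alpha$. Since $\|Y\|_{\psi_1}\le C$, the event itself contributes at most $Ce^{-m/(2L)}\le CL/m$ to $\mathbb E[Y^2e^{c|Y|}]$. Finally, (8) and (9) give $\mathbb E\,\alpha^\top H\alpha\le\|\alpha\|_{K_l}^2+CL/m$. This proves (10) for $Y$, and hence for $X_1$.

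*The variance of $X_2$.* We may assume $r\ge1$. Let $\mathbb E\chi^2\le1$, and apply Appendix C with $u=u_i$. Then

$$L\,\mathbb E[\chi X_2]=\sum_j\alpha_jR_{ij}\,g(u_j)+\sum_j\alpha_j\tilde g(u_j),$$

where $\|g\|_{\mathcal H(\Omega_{r,3})}\le C$ and $\|\tilde g\|_{\mathcal H(\Omega_{r,1})}\le Cr$. Here we used Lemma C.1, (3), $\kappa_0\sqsubseteq C\Lambda$ and $\Pi_r\circ\kappa\sqsubseteq C\Omega_{r,3}$. By Lemma B.2(c), it follows that $\|g\|_{\mathcal H(\Pi_{r+1})}\le C$ and $\|\tilde g\|_{\mathcal H(\Xi_{r+1})}\le C\sqrt r$.

Apply Cauchy–Schwarz to both sums. For the first, work in the tensor product of the feature spaces of $R$ and $\Pi_{r+1}$. With (9) and $R_{ii}\le CL$, we get

$$L\,|\mathbb E[\chi X_2]|\le C\sqrt{R_{ii}}\,\|\alpha\|_{R\odot\Pi_{r+1}(G_l)}+C\sqrt r\,\|\alpha\|_{\Xi_{r+1}(G_l)}\le CL\|\alpha\|_{K_l}.$$

Since $\chi$ was arbitrary, $\mathbb EX_2^2\le C\|\alpha\|^2_{K_l}$.

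*The tails of $X_2$.* Write $u_j=\rho u_i+\sqrt{1-\rho^2}\,v_j$ with a unit vector $v_j\perp u_i$. Put $z=z_i$ and $\zeta_j=\langle w,v_j\rangle$. By (1), we have $X_2=\sum_j\alpha_j\psi_j(z,\zeta_j)$ plus a bounded constant, where $\psi_j$ is a combination of $\mathsf n_i$, $\mathsf n_j$ and $\mathsf d/(1-\rho)$ with bounded coefficients.

Each $\psi_j(z,\zeta)$ is positively homogeneous of degree two, and

$$|\psi_j|\le C(z^2+\zeta^2),\qquad|\partial_\zeta\psi_j|\le C\sqrt{z^2+\zeta^2}.$$

Euler's identity then gives $|z\,\partial_z\psi_j|\le C(z^2+\zeta^2)$.

Take $S=u_iu_i^\top+\sum_j|\alpha_j|v_jv_j^\top$ and $Z=w^\top Sw$. Then $\langle Sw,u_i\rangle=z$ and $|\langle Sw,v_j\rangle|\le\sqrt Z$. It follows that $|X_2|\le C(1+Z)$ and $|\langle Sw,\nabla X_2\rangle|\le CZ$. Lemma A.3 now gives (10). ∎

### D.3 Proofs of Theorems D.1 and 3.1

*Proof of Theorem D.1.* Assume $\|\alpha\|_1=1$ and put $v=\|\alpha\|_K+\epsilon$. Reveal the rows one at a time. Stop at the first layer $l$ that is not good or has $\|\alpha\|_{K_l}>2v$.

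For each $i$, the stopped sum of the terms $(B(w)\alpha)_i/m$ is a martingale with at most $mL$ steps. Apply Lemma D.3(b) and the maximal inequality with $\lambda=c\epsilon/(vL)$, which is admissible because $\epsilon\le v$. The martingale exceeds $\epsilon v/2$ in absolute value with probability at most

$$2\exp\big(-\lambda m\epsilon v/2+C\lambda^2v^2mL\big)\le2\exp(-c\epsilon^2m/L)\le\frac{\delta}{8n}.$$

The remainders in Lemma D.3(a) sum to $O(L\xi^2+L\log(2L)/m)\le\epsilon^2/4$.

Use these bounds both for the given $s$ and for $s=L$, together with Lemma D.2. With probability at least $1-3\delta/4$, all layers are good, and for both values of $s$,

$$\|(K_l^s-K^s)\alpha\|_\infty\le\tfrac34\epsilon v$$

up to and including the stopping layer. For $s=L$ this implies $\|\alpha\|_{K_l}^2\le2v^2$. So the process never stops, and the bound holds at $l=L$.

It remains to reveal $a$. We have $(\bar K^s\alpha)_i=a^\top T_ia$, where $T_i=J_i(\sum_j\alpha_jJ_j)^\top/L$. This matrix satisfies

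$$\operatorname{tr}T_i=(K_L^s\alpha)_i,\qquad\|T_i\|_F\le Cv\sqrt{L/m},\qquad\|T_i\|\le CL/m .$$

By Hanson–Wright, with probability at least $1-\delta/4$, all deviations from the traces are at most $Cv\sqrt L\,\xi+CL\xi^2\le\epsilon v/4$. ∎

*Proof of Theorem 3.1.* Let $\alpha$ attain the minimum that defines $\gamma=\gamma(K)\le1$. First-order optimality gives $y_i(K\alpha)_i\ge\gamma^2$ for all $i$. By Theorem D.1,

$$y_i(\bar K\alpha)_i\ge\gamma^2-\epsilon\gamma-\epsilon^2\ge(\gamma-2\epsilon)(\gamma+\epsilon),\qquad\|\alpha\|_{\bar K}\le\gamma+\epsilon .$$

The two formulas for the margin give $\gamma-2\epsilon\le\gamma(\bar K)\le\gamma+\epsilon$. Multiplying the feature vectors by $\nu_i\in[1-\epsilon,1+\epsilon]$ changes the margin by a factor in the same interval. ∎

## E Convergence of Gradient Descent

**Theorem E.1.** Let $\gamma>0$ and $\tau,\delta\in(0,1/2]$. Suppose

$$m\ge CL\gamma^{-2}\log\frac{2nL}\delta,\qquad T=\Big\lceil\frac{16\ln^2(12/\tau)}{\gamma^2\tau}\Big\rceil,\qquad\beta\ge\frac{CT^2L^3nm^{3/2}}\delta .$$

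Run gradient descent with step size $\frac12\beta^{2/L-2}$ from the initialization of Definition 2.1. With probability at least $1-\delta$, the iterates satisfy $\frac1T\sum_{t<T}\mathcal L(W(t))\le\tau$.

*Proof.* We follow the scaling argument of [MOSW22] and the descent argument of [JT20]. Let $W^0$ be the coupled initialization at scale one, and let $\phi_i=\nabla f(W^0,x_i)$. With probability at least $1-\delta$, all of the following hold.

- The $\phi_i$ have margin at least $\gamma/2$, by Theorem 3.1.
- We have $\|\phi_i\|^2\le3/2$, by Theorem D.1 applied to single points.
- The bounds of Lemma D.2 hold, and $\|W_l^0\|\le C\sqrt m$ for $l\ge2$.
- Every preactivation has absolute value at least $c\delta/(nmL)$, by Gaussian anti-concentration.

Freeze the activation patterns and perturb $W^0$ by $\varrho\le cL^{-3/2}$ in Frobenius norm. Expanding the products shows that each $h_l$ and each $A_l\cdots A_{k+1}$ changes by at most

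$$\sum_{j\ge1}\binom Lj\varrho^j(C\sqrt L)^{j+1}\le CL^2\varrho .$$

So the preactivations change by at most $C\sqrt mL^2\varrho$. If $\varrho\le c\delta/(nm^{3/2}L^3)$, induction over the layers shows that the frozen patterns are the true ones. The gradients then change by at most $CL^3\varrho$.

Write $W=\beta^{1/L}(W^0+U/\beta)$. By homogeneity, the outputs are $F_i(U)=\beta f(W^0+U/\beta,x_i)$. The variable $U$ follows gradient descent from $0$ with step size $1/2$, and $F_i(0)=0$. For $\|U\|\le T$, the choice of $\beta$ gives

$$\|\nabla F_i(U)-\phi_i\|\le\frac1{3T},\qquad\|\nabla F_i(U)\|^2\le2 .$$

Since $|\ell'|\le\min\{1,\ell\}$, induction gives $\|U_t\|\le t$ and $\|\nabla_U\mathcal L(U_t)\|^2\le2\mathcal L(U_t)$ for $t\le T$.

Choose $\bar U$ with $\|\bar U\|=2\gamma^{-1}\ln(12/\tau)\le T$ and $y_i\langle\phi_i,\bar U\rangle\ge\ln(12/\tau)$ for all $i$. The linearization $F_i(U_t)+\langle\nabla F_i(U_t),\bar U-U_t\rangle$ is within $1$ of $\langle\phi_i,\bar U\rangle$, so its logistic loss is at most $\tau/4$. Convexity of $\ell$ gives $\langle\nabla_U\mathcal L(U_t),U_t-\bar U\rangle\ge\mathcal L(U_t)-\tau/4$. Therefore

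$$\|U_{t+1}-\bar U\|^2\le\|U_t-\bar U\|^2-\tfrac12\mathcal L(U_t)+\tfrac\tau4 .$$

Summing over $t<T$ bounds the average loss by $2\|\bar U\|^2/T+\tau/2\le\tau$. ∎

## F Lower Bound on the Width

We prove Theorem 3.3. In this appendix $\tau>0$ is a small constant, chosen at the end in terms of $\eta$. The constants $c$ and $C$ do not depend on $\tau$. For a small absolute constant $c_1$, set

$$\theta=\frac{\sqrt\tau}L,\qquad\mu^2=\frac{c_1\tau^2L\log n}m,\qquad s=\lfloor\tau L\rfloor,\qquad N=\Big\lceil\frac1{\tau\mu^2}\Big\rceil,\qquad\epsilon=\tau\mu .$$

If $C_\eta$ is large, then $N\le n^{1/4}$. Moreover, Theorem D.1 then applies with this $\epsilon$ to any $O(N)$ points, with failure probability $10^{-3}/N$. We use a bounded number of probabilistic estimates below, and choose the constants so that their failure probabilities sum to at most $1/2$.

### F.1 The Instance and Its Margin

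Assume that $n$ is even; otherwise repeat one point. Let $e_0,e_*,e_1,\dots,e_n$ be orthonormal. Label the first half of the indices $+1$ and the rest $-1$, and put

$$x_i=\cos\theta\;e_0+\sin\theta\,\big(y_i\mu\,e_*+\sqrt{1-\mu^2}\,e_i\big).$$

Let $\Theta=\Xi_L/L$ and $\rho_\pm=\cos^2\theta\pm\mu^2\sin^2\theta$. By symmetry and convexity, $\alpha=y/n$ attains the margin. Thus

$$\gamma^2=\frac{1-\Theta(\rho_+)}n+\frac{\Theta(\rho_+)-\Theta(\rho_-)}2 .$$

Lemma B.2(c) gives $[\rho^k]\Theta\ge cLk^{-3/2}$ for $k\ge L^2$. Summing over $k\in[\theta^{-2},2\theta^{-2}]$ shows that $\Theta'(\rho_-)\ge cL/\theta$. Together with (1), this yields

$$c\,\tau^{1/4}\mu\le\gamma\le C\mu .\tag{11}$$

This is the claimed relation between $m$ and $\gamma$. It remains to show that $\gamma(\hat K)\le C\sqrt\tau\,\mu$.

### F.2 The Early Layers Have Low Rank

Let $g_0,\zeta,g_1,\dots,g_n$ be the columns of $W_1$ that correspond to $e_0,e_*,e_1,\dots,e_n$. From now on, $A_l$ and $D_l$ refer to the input $e_0$. Put

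$$A=A_s\cdots A_2\sqrt{2/m}\,D_1,\qquad k_0=\min\Big\{m,\Big\lceil\frac{44m}{\tau^2L}\Big\rceil\Big\}.$$

If $k_0=m$, let $\mathcal P=I$, and $A$ is not needed. Otherwise $s-1\ge\tau L/2$, and we let $\mathcal P$ project onto the top $k_0$ right singular vectors of $A$. The next proof uses the standard volume method for matrix products; see [HP21].

**Lemma F.1.** If $k_0<m$, then $\mathbb E\|A(I-\mathcal P)\|_F^2\le\tau$.

*Proof.* Condition on the layers before $l$, and let $V$ have $j$ orthonormal columns. By Cauchy–Binet and the sign symmetry of each row,

$$\mathbb E\det(V^\top A_l^\top A_lV)\le(2/m)^j\binom mj2^{-j}j!\le e^{-j(j-1)/(2m)} .$$

Let $\varsigma_j$ be the $j$-th largest singular value of $A_s\cdots A_2$. Then $\varsigma_j^{2j}$ is at most the sum of the principal $j\times j$ minors of its Gram matrix. Iterating the displayed bound and using Jensen's inequality gives

$$\mathbb E\varsigma_j^2\le\frac{em}j\,e^{-(s-1)(j-1)/(2m)} .$$

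Hence $\mathbb E\|A(I-\mathcal P)\|_F^2\le\frac2m\sum_{j>k_0}\mathbb E\varsigma_j^2\le\frac{4em}{k_0(s-1)}\le\tau$. ∎

Define $\zeta^*=(2\mathcal P-I)\zeta$. The reflection $2\mathcal P-I$ is independent of $\zeta$. So $\zeta^*$ is standard Gaussian and independent of all weights other than $\zeta$.

### F.3 Negative Points That Imitate Positive Ones

For $v,g\in\mathbb R^m$, let

$$z(v,g)=\cos\theta\;g_0+\sin\theta\,\big(\mu v+\sqrt{1-\mu^2}\,g\big).$$

A positive point has first-layer preactivation $z(\zeta,g_i)$. A negative point has

$$z(-\zeta,g_i)=z(\zeta^*,g_i-\vartheta),\qquad\text{where }\vartheta=\frac{2\mu\,\mathcal P\zeta}{\sqrt{1-\mu^2}} .$$

We have $\mathbb E\|\vartheta\|^2\le8\mu^2k_0\le360c_1\log n$. So $\|\vartheta\|^2\le0.01\log n$ with probability at least $0.99$.

Condition on all weights except the $g_i$ of the negative points. Let $\varphi$ be the density of $\mathcal N(\vartheta,I)$ relative to $\mathcal N(0,I)$. Accept each negative index independently with probability $\min\{1,\varphi(g_i)/\sqrt n\}$.

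Under $\mathcal N(\vartheta,I)$, Markov's inequality gives $\Pr[\varphi>\sqrt n]\le e^{\|\vartheta\|^2}/\sqrt n\le n^{-0.49}$. So each index is accepted with probability at least $1/(2\sqrt n)$, and an accepted vector is within total variation distance $n^{-0.49}$ of $\mathcal N(\vartheta,I)$.

Since $N\le n^{1/4}$, we can therefore construct independent standard Gaussians $g_1',\dots,g_N'$, independent of the conditioned weights, with the following property. With probability at least $0.98$, the vectors $z(\zeta^*,g_k')$ are the preactivations of $N$ distinct negative points.

We now introduce two auxiliary networks. Let $x_k'$ be $x_k$ with $e_*$ replaced by a new basis vector $e_{**}$, and let $\zeta'$ be a fresh standard Gaussian vector. Both networks use the layers $W_2,\dots,W_L,a$.

- The *first auxiliary network* assigns to $e_0,e_*,e_{**},e_1,\dots,e_{2N}$ the columns $g_0,\zeta,\zeta',g_1,\dots,g_N,g_1',\dots,g_N'$.
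- The *second auxiliary network* is the same, with $\zeta^*$ in place of $\zeta$.

Each is distributed as a standard network. We evaluate them on the fixed inputs $e_0$, $x_1,\dots,x_{2N}$ and $x_1',\dots,x_N'$. By Theorem D.1 for single points, all hidden vectors have norm in $[1/2,2]$ and all normalized gradients have norm at most $2$.

The first-layer block of a normalized gradient has the form $b(z)x^\top$, where $z=W_1x$. The other blocks depend only on $z$. Let $\Phi(z)$ be the normalized gradient with $x$ replaced by $\cos\theta\,e_0$ in the first block. Because the $e_k$ are orthogonal, this replacement changes an average over $N$ points by at most $2\theta(\mu+N^{-1/2})\le4\sqrt\tau\mu$. We absorb these errors below.

Set $\mathcal M(v,g)=\frac1N\sum_{k\le N}\Phi(z(v,g_k))$. Apply the dual formula for the margin to the first $N$ positive points and the $N$ selected negative points. It gives

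$$\gamma(\hat K)\le\|\mathcal M(\zeta,g)-\mathcal M(\zeta^*,g)\|+\|\mathcal M(\zeta^*,g)-\mathcal M(\zeta^*,g')\|+C\sqrt\tau\mu .\tag{12}$$

For the second norm, use the second auxiliary network with weights $\alpha=\pm1/N$ on the two halves of $x_1,\dots,x_{2N}$. Here $\|\alpha\|_K^2\le2/N$, so Theorem D.1 bounds this norm by $C\sqrt\tau\mu$.

The first norm vanishes if $\mathcal P=I$. Otherwise we split it into the gradient blocks of the layers up to $s$ and those of the later layers.

### F.4 The Early Blocks

Put weight $1/N$ on $x_k$ and weight $-1/N$ on $x_k'$, for $k\le N$. For any kernel $F(\langle x,x'\rangle)$ with nonnegative coefficients, (1) bounds the quadratic form of this vector $\alpha$ by

$$2F(1)/N+2\big(F(\rho_+)-F(\cos^2\theta)\big)\le CF(1)\mu^2 .$$

Thus $\|\alpha\|_K\le C\mu$ and $\|\alpha\|_{K^s}^2\le C\tau\mu^2$. Theorem D.1 gives $\|\alpha\|^2_{\bar K^s}\le C\tau\mu^2$ in both auxiliary networks. So the early blocks of $\mathcal M(\zeta,g)$ and $\mathcal M(\zeta^*,g)$ are both within $C\sqrt\tau\mu$ of those of $\mathcal M(\zeta',g)$, and hence within $C\sqrt\tau\mu$ of each other.

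### F.5 The Late Blocks

Let $u_k$ and $u_k^*$ be the normalized layer-$s$ representations of $x_k$ in the two auxiliary networks.

**Lemma F.2.** With probability at least $0.9$, for all distinct $j,k\le N$,

$$\|u_j-u_k\|\ge\frac\theta2,\qquad\|u_k-u_k^*\|\le C\mu\theta,\qquad\frac1N\sum_{k\le N}\|u_k-u_k^*\|^2\le C\tau\mu^2\theta^2 .$$

*Proof.* Consider a pair of inputs in either auxiliary network. By (7) and $1-\kappa(\rho)=(1-\rho)(1-O(\sqrt{1-\rho}))$,

$$\log\frac{1-G_{l+1}}{1-G_l}=-\frac{\bar{\mathsf q}}{1-\kappa(G_l)}+O\big(\sqrt{1-G_l}+\xi^2\big).$$

The first term is an average of $m$ centered variables of bounded $\psi_1$-norm. By Lemma A.1 and induction on $l$, the sum over at most $s$ layers is $O(s\theta+\epsilon)$. So all pairwise distances between normalized representations stay within a factor $2$ of their initial values. This proves the first bound. The second follows by comparing $u_k$ and $u_k^*$ with the representation of $x_k'$, which is the same in both networks.

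For the third bound, work in either network and put

$$v_l=h_l(x_k)-h_l(x_k'),\qquad\tilde v_l=A_l\cdots A_1(x_k-x_k').$$

By the symmetry $w\mapsto-w$, both have expected squared norm at most $\|v_0\|^2\le2\mu^2\theta^2$.

If a row $w$ of $W_l$ has the same sign on the inputs $x_k$, $x_k'$ and $e_0$, then its coordinate of $v_l-\tilde v_l$ equals that of $A_l(v_{l-1}-\tilde v_{l-1})$. Otherwise this coordinate has absolute value at most $\sqrt{2/m}\,(|\langle w,v_{l-1}\rangle|+|\langle w,\tilde v_{l-1}\rangle|)$.

As long as the distance bounds hold, the rows with disagreeing signs lie in two double wedges of Gaussian measure $O(\theta)$. Conditioned on a wedge, $\mathbb E\langle w,v\rangle^2\le2\|v\|^2$ for every $v$. Therefore

$$\mathbb E\big[\|v_l-\tilde v_l\|^2\mid W_1,\dots,W_{l-1}\big]\le\|v_{l-1}-\tilde v_{l-1}\|^2+C\theta\big(\|v_{l-1}\|^2+\|\tilde v_{l-1}\|^2\big).$$

Restricted to the event that the distance bounds hold, $\|v_s-\tilde v_s\|^2$ thus has expectation at most $Cs\theta\cdot\mu^2\theta^2\le C\tau\mu^2\theta^2$.

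The vectors $\tilde v_s$ of the two networks differ by $2\mu\sin\theta\,A(I-\mathcal P)\zeta$. By Lemma F.1, this has expected squared norm at most $4\tau\mu^2\theta^2$. The two vectors $v_s$ differ by exactly the difference of the two representations of $x_k$. Normalization increases this difference by a factor of at most $4$. Averaging over $k$ and applying Markov's inequality proves the third bound. ∎

Condition on the first $s$ layers. The late blocks of $\Phi$ are $\sqrt{(L-s)/L}$ times the normalized gradients of an independent standard network of depth $L-s$, evaluated at the $u_k$ and $u_k^*$. Its limiting kernel is

$$K'(v,v')=F\big(1-\|v-v'\|^2/2\big),\qquad F=\Xi_{L-s}/(L-s).$$

For $j\ne k$, points of the segments $[u_j,u_j^*]$ and $[u_k,u_k^*]$ are at distance between $\theta/4$ and $\sqrt2$. By (1), the mixed second derivative of $K'$ there has norm at most $F'+\|v-v'\|^2F''\le C/\theta^2$. Put weight $1/N$ on each $u_k$ and weight $-1/N$ on each $u_k^*$. Lemma F.2 then gives

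$$\|\alpha\|_{K'}^2\le\frac4N+\frac C{\theta^2}\Big(\frac1N\sum_k\|u_k-u_k^*\|\Big)^2\le C\tau\mu^2 .$$

By Theorem D.1 for this network, the late blocks of $\mathcal M(\zeta,g)$ and $\mathcal M(\zeta^*,g)$ differ by at most $C\sqrt\tau\mu$.

Every term in (12) is now at most $C\sqrt\tau\mu$. By (11), $\gamma(\hat K)\le C\tau^{1/4}\gamma$. Choosing $\tau=c\eta^4$ proves Theorem 3.3. ∎
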